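\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Ab{\mathbf A}
\def\Eb{\mathbf E}
\def\Gc{\mathcal G}
\def\Ah{\widehat A}
\def\hv{\widehat\vartheta}
\def\hvo{\widehat\vartheta_{\rm oracle}}
\def\tv{\widetilde\vartheta}
\def\Ind{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wrap}{wrap}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{A sharp oracle inequality for volume estimation\\ in every intersection stable class}
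\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the volume of a set from a Poisson sample of unknown intensity, given only that the set lies in an intersection stable class. For every such class we construct an estimator whose mean squared error exceeds the variance of the best unbiased estimator with \emph{known} intensity by at most a second-order term and an exponential term. Both depend only on the expected volume missed by the wrapping hull, all constants are absolute, and lower bounds over all estimators show that both terms are needed. The earlier oracle inequality of Baldin rests on a Markov property of the hull which does not follow from intersection stability and fails for $r$-convex sets. We dispense with it, and we sharpen his inequality for hulls spanned by their extreme points. Our bound carries over, with leading constant one, to samples of fixed size. For these we also determine when an unbiased estimator of minimal variance exists.
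\end{abstract}

\section{Introduction}

The volume of a good estimator of a set is often a poor estimator of its volume, because of its bias. Gayraud \cite{Gay} removed this bias by sample splitting and obtained optimal rates. Arias-Castro, Pateiro-L\'opez and Rodr\'iguez-Casal \cite{APR} did the same under a rolling ball condition. For convex sets, Baldin and Rei\ss{} \cite{BR} found the estimator of uniformly minimal variance among unbiased ones (UMVU) when the intensity of the sample is known, and showed that a rescaled volume of the convex hull performs nearly as well when it is not.

Baldin \cite{Bal} proposed to extend this theory to every class $\Ab$ that is stable under intersections. One observes a Poisson point process (PPP) $X_1,\dots,X_N$ of intensity $\lambda$ on $A\in\Ab$ and forms the \emph{wrapping hull} $\Ah$, the smallest member of $\Ab$ containing the points. If $N_\partial$ points lie on its boundary and $N_\circ$ in its interior, his oracle estimator and his data-driven estimator of the volume $|A|$ are
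\begin{equation}\label{eq:baldin}
U=|\Ah|+\frac{N_\partial}{\lambda},\qquad W=\frac{N+1}{N_\circ+1}\,|\Ah| .
\end{equation}
The main risk bound, \cite[Theorem 4.2]{Bal}, reads
\begin{equation}\label{eq:old}
\E[(W-|A|)^2]^{1/2}\le(1+c\alpha)\Var(U)^{1/2}
+c_1\lambda^{-1}\E[N_\partial^4]^{1/4}\,\P\big(|A\setminus\Ah|\ge|A|/2\big)^{1/4},
\end{equation}
where $\alpha=\E|A\setminus\Ah|^2/(|A|\,\E|A\setminus\Ah|)$ and $c,c_1$ are numerical constants. The argument assumes that $N_\circ$ is Poisson distributed given $\Ah$. Intersection stability does not imply this. For instance, the points inside an $r$-convex hull are conditioned to leave no ball of radius $r$ empty.

\subsection{Main results and outline}

Write $n=\lambda|A|$, and let $\delta(t)=\E_{A,t}|A\setminus\Ah|/|A|$ be the expected missing fraction at intensity $t$. Put
\[
\bar\delta=\frac1\lambda\int_0^\lambda\delta(t)\,dt,\qquad
\lambda_0=\inf\{t:\delta(t)\le1/4\}\in(0,\infty].
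\]
Let $\hvo$ be the UMVU estimator for known $\lambda$. Its variance is at most $|A|^2\bar\delta/n$. For \emph{every} intersection stable class we construct an estimator $\hv$, which does not use $\lambda$, such that for $n\ge1$
\begin{equation}\label{eq:intro}
\E(\hv-|A|)^2\le\Var(\hvo)+C|A|^2\Big(\frac{\bar\delta^{\,2}}{n}+2^{-\lambda/(2\lambda_0)}\Big).
\end{equation}
The constant $C$ depends neither on the class nor on the dimension. The last term can be dropped once $\lambda\ge6\lambda_0\log_2n$.

There are two steps. In Section~\ref{sec:ppp} we give the points random arrival times and keep those that enlarge the hull when they arrive. These records have the Markov property in every class, and they yield an explicit but in general inefficient estimator. In Section~\ref{sec:data} we condition this estimator on $\Ah$ and $N$. This removes the inefficiency, because $N$ is almost independent of the records in the Hellinger sense.

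Section~\ref{sec:oracle} gives a sharp bound for $\Var(\hvo)$. The main result is Theorem~\ref{thm:main}, and \eqref{eq:intro} is its Corollary~\ref{cor:main}. Theorem~\ref{thm:lower} shows that no estimator can improve either remainder term, apart from the constants. Section~\ref{sec:unif} treats a fixed sample size and answers the question of \cite[Section 4.1]{Bal} on the existence of a UMVU estimator there. Section~\ref{sec:classes} contains applications, and two proofs are placed in the Appendix.

\subsubsection{A one-dimensional example}

A new estimator is needed, since \eqref{eq:old} is false in the stated generality. Let $\Ab$ consist of $\varnothing$ and the intervals $[0,j/J]$, $1\le j\le J$, with $J=\lceil\lambda^2\rceil$, and let $A=[0,1]$. Almost surely $N_\partial=0$, so $U=W=|\Ah|$ and the last term of \eqref{eq:old} vanishes. As $\lambda\to\infty$, the variable $\lambda|A\setminus\Ah|$ converges with all moments to a standard exponential one. Thus $\alpha\to0$, and \eqref{eq:old} would give $\sqrt2\le1$.

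\subsection{Relationship to earlier work}

Last and Molchanov \cite{LM1} developed the oracle estimator of \cite{BR}, with its variance and normal approximation, for hulls that come from a generator, and in \cite{LM2} they derive Efron type identities for general stopping sets. Their estimator requires the intensity on the hull to be known. Chatterjee, Diaconis and Holmes \cite{CDH} bound the error of leave-one-out estimators for general set-valued maps. For the missing fraction of a convex hull they obtain the mean squared error $(6d+7)/n$. We know of no earlier valid comparison of a data-driven estimator with the UMVU oracle for general classes, or for $r$-convex sets.

Several ingredients are known. The factor $(N+1)/(N_\circ+1)$ and the completeness argument come from \cite{BR,Bal}. Lemma~\ref{lem:markov} and identity \eqref{eq:exp} are instances of the theory of stopping sets \cite{Zuy,LM1,LM2}, and we include the short proofs. The estimator based on records is a geometric form of the Schnabel census \cite{Sch}, and its weighted version parallels the martingale estimators of capture--recapture theory, see \cite{CYL}.

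\section{Poisson processes and records of the hull}\label{sec:ppp}

Fix a convex body $\Eb\subseteq\R^d$ and a family $\Ab$ of compact subsets of $\Eb$.

\begin{assumption}\label{ass}
The family $\Ab$ contains $\varnothing$ and $\Eb$, and any intersection of its members belongs to it.
\end{assumption}

For finite $F\subseteq\Eb$ let $\wrap F$ be the smallest member of $\Ab$ containing $F$. As is implicit in \cite{Bal}, the relation $x\in\wrap\{x_1,\dots,x_k\}$ is taken to be Borel for each $k$. The information in $\Ah=\wrap\{X_1,\dots,X_N\}$ is represented by the $\sigma$-algebra
\[
\Gc=\sigma\big(\{\Ah\subseteq B\}:B\in\Ab\big).
\]
The function $\delta$ is continuous and non-increasing, and $\delta(t)\ge e^{-t|A|}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

The \emph{extreme points} of $F$ form the set $\ex F=\{x\in F:x\notin\wrap(F\setminus\{x\})\}$. We call $\Ab$ \emph{regular} if $\wrap(\ex F)=\wrap F$ for Lebesgue almost every $F$ of each finite size. The convex sets form a regular class. The intervals in the example above do not.

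Attach independent marks $\tau_i$, uniform on $[0,1]$, to the points. Then $\eta=\{(X_i,\tau_i)\}$ is a PPP of intensity $\lambda$ on $A\times[0,1]$. Put $\Ah_u=\wrap\{X_i:\tau_i<u\}$.

\begin{definition}\label{def:scheme}
The \emph{record scheme}, available for every class, is given by
\[
H=\{(x,u):0\le u\le1,\ x\in\Ah_u\},\qquad R=\eta\setminus H .
\]
In the \emph{extreme point scheme}, available for regular classes, $H=\Ah\times[0,1]$ and $R$ consists of the extreme points of the sample with their marks. In both schemes $V$ is the volume of $H$, $K$ is the cardinality of $R$, and $M=N-K$.
\end{definition}

\begin{lemma}\label{lem:markov}
In both schemes, $\Ah$ and $V$ are almost surely determined by $R$, and given $R$ the variable $M$ is Poisson with mean $\lambda V$.
\end{lemma}

\begin{proof}
View $H$ and $R$ as functions of a finite configuration. For almost all disjoint configurations $\zeta,\xi$ we claim that
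\[
R(\zeta\cup\xi)=\zeta\quad\Longleftrightarrow\quad R(\zeta)=\zeta\ \text{ and }\ \xi\subseteq H(\zeta),
\]
and that in this case $\zeta$ and $\zeta\cup\xi$ have the same $H$ and the same wrapping hull. For records this holds because inserting or deleting a point of $H$ changes none of the hulls $\Ah_u$ and $\Ah$. For extreme points we may ignore the marks. The forward implication follows from regularity and the fact that an extreme point stays extreme in a subset. Conversely, the right-hand side gives $\ex(\zeta\cup\xi)\subseteq\zeta$. By regularity the hull of this subset contains $\zeta$, and since $\ex\zeta=\zeta$ the subset cannot be proper.

Summing over the $\binom{k+j}{k}$ choices of the points of $R$, and using $H(\zeta)\subseteq A\times[0,1]$, we get for measurable $g\ge0$
\[
\E[g(R);K=k,M=j]=\frac{e^{-n}\lambda^k}{k!}\int_{(A\times[0,1])^k}\Ind\{R(\zeta)=\zeta\}\,g(\zeta)\,\frac{(\lambda|H(\zeta)|)^j}{j!}\,d\zeta .
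\]
The dependence on $j$ identifies the conditional law.
\end{proof}

We use the following notation throughout:
\begin{equation}\label{eq:notation}
\begin{gathered}
\mu=\lambda V,\qquad\Lambda=n-\mu,\qquad D=\Lambda/n,\qquad S=K-\Lambda,\\
G=\frac{S^2+\Lambda+1}{n},\qquad\Delta=\E\Big[\frac{D^2}{1+\mu}\Big].
\end{gathered}
\end{equation}
Thus $D$ is the missing fraction $|A\setminus\Ah|/|A|$ in the extreme point scheme, and its time average in the record scheme. Note that $K\le nG$.

\begin{lemma}\label{lem:mom}
Let $n\ge1$. In both schemes:
\begin{enumerate}
\item[(i)] $\E S^2=\E\Lambda=\E K\ge1/2$;
\item[(ii)] $\E G^q\le C_q\,\E D^q$ for integers $q\ge1$, and in particular $\E G^2/n\lesssim\Delta$;
\item[(iii)] $\E[K^2/(1+\mu)]\asymp\E[\Lambda^2/(1+\mu)]=n^2\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Computing $\E e^{aN}$ by Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:exp}
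\E\exp\big(aK-(e^a-1)\Lambda\big)=1,\qquad a\in\R .
\end{equation}
The exponent equals $aS-(e^a-1-a)\Lambda$. We may differentiate under the expectation, as $K\le N$ and $0\le\Lambda\le n$. The first two derivatives at $0$ give the equalities in (i). The inequality holds because $K\ge1$ whenever $N\ge1$.

The derivative of order $2q$ expresses $\E S^{2q}$ as a linear combination of terms $\E[S^i\Lambda^j]$ with $j\ge1$ and $i+2j\le2q$. Young's inequality yields $\E S^{2q}\le C_q\E(1+\Lambda)^q$. Since $\E\Lambda^q\ge2^{-q}$ and $1+\mu\le2n$, (ii) follows.

For (iii) let $Y_1=(K-2\Lambda)_+$ and $Y_2=(\Lambda/4-K)_+$. The bound $(y_+)^2\le e^y$ and \eqref{eq:exp} with $a=\pm1$ give $\E[Y_i^2e^{\Lambda/4}]\le1$. Moreover $1+n\le(1+\mu)(1+\Lambda)\le4(1+\mu)e^{\Lambda/4}$. Hence $\E[Y_i^2/(1+\mu)]\le4/(1+n)$. By (i), both expectations in (iii) are at least $1/(4(1+n))$. It remains to use $K\le2\Lambda+Y_1$ and $\Lambda\le4K+4Y_2$.
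\end{proof}

\section{Oracle case: the intensity is known}\label{sec:oracle}

The likelihood, with or without marks, is
\begin{equation}\label{eq:lik}
\frac{d\P_{A,\lambda}}{d\P_{\Eb,1}}=e^{|\Eb|-\lambda|A|}\lambda^N\Ind\{\Ah\subseteq A\}.
\end{equation}
Hence conditional expectations given $\Gc$ have versions free of $A$, and those given $\Gc$ and $N$ have versions free of both $A$ and $\lambda$. Define
\begin{equation}\label{eq:oracle}
U=\E[N/\lambda\mid R]=V+K/\lambda,\qquad
\hvo=\E[N/\lambda\mid\Gc]=\E[U\mid\Gc].
\end{equation}
By Lemma~\ref{lem:mom}(i), $\Var(U)=|A|^2\,\E D/n$. In the PPP model, unbiasedness is required for all $A\in\Ab$, null sets included.

\begin{theorem}\label{thm:oracle}
For known $\lambda$, the estimator $\hvo$ is UMVU. For $|A|>0$,
\begin{equation}\label{eq:harm}
\Var(\hvo)\le|A|\Big(\int_0^\lambda\frac{dt}{\delta(t)}\Big)^{-1}\le\frac{|A|^2\bar\delta}{n}.
\end{equation}
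If $\Ab$ is regular, then also $\Var(\hvo)\le\E|A\setminus\Ah|/\lambda$.
\end{theorem}

\begin{remark}\label{rem:cells}
The first inequality in \eqref{eq:harm} is sharp. Take finitely many disjoint cubes of volume $a$, and let $\Ab$ consist of $\Eb$ and all unions of these cubes. If $A$ is such a union, then $\delta(t)=e^{-ta}$ and $\hvo=|\Ah|/(1-e^{-\lambda a})$, and both sides equal $|A|a/(e^{\lambda a}-1)$. This exceeds $\E|A\setminus\Ah|/\lambda$ by a factor larger than $\lambda a$.
\end{remark}

\begin{proof}
If $g$ is $\Gc$-measurable and has mean zero under every $A$, then by \eqref{eq:lik} $\E_{\Eb,\lambda}[g;\Ah\subseteq A]=0$ for all $A\in\Ab$. These events form a $\pi$-system that generates $\Gc$ and contains the sure event. So $g=0$ almost surely, and the Lehmann--Scheff\'e theorem applies.

For bounded $\varphi$ with $\int_0^1\varphi=1$ put, in the record scheme,
\[
U_\varphi=\int_0^1\varphi(u)|\Ah_u|\,du+\frac1\lambda\sum_{(x,u)\in R}\varphi(u).
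\]
Then $\lambda(U_\varphi-|A|)$ is the integral of the predictable function $\varphi(u)\Ind\{x\in A\setminus\Ah_u\}$ against the compensated process $\eta$. Thus $U_\varphi$ is unbiased on $\Ab$, with variance $\lambda^{-1}|A|\int_0^1\varphi(u)^2\delta(\lambda u)\,du$, and this bounds $\Var(\hvo)$. For a given $A$, the choice of $\varphi(u)$ proportional to $1/\delta(\lambda u)$ gives the first inequality in \eqref{eq:harm}. The second is Jensen's inequality. For regular classes, compare with $U$ in the extreme point scheme.
\end{proof}

\section{The data-driven estimator}\label{sec:data}

In either scheme of Definition~\ref{def:scheme} we define
\begin{equation}\label{eq:est}
W=\frac{N+1}{M+1}\,V,\qquad\hv=\E[W\mid\Gc,N].
\end{equation}
By \eqref{eq:lik}, $\hv$ is a function of the sample alone. It involves neither $A$, nor $\lambda$, nor the marks. In the extreme point scheme, $U$ and $W$ agree with \eqref{eq:baldin} whenever the sample points on $\partial\Ah$ are exactly the extreme ones.

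\begin{theorem}\label{thm:main}
Let $\Ab$ satisfy Assumption~\ref{ass}, let $A\in\Ab$ and $n=\lambda|A|\ge1$. In either scheme, with $\Delta$ as in \eqref{eq:notation},
\begin{equation}\label{eq:main}
\E(\hv-|A|)^2\le\Var(\hvo)+C|A|^2\Delta,\qquad\E(\hv-\hvo)^2\le C|A|^2\Delta .
\end{equation}
Moreover, the explicit estimator $W$ satisfies
\begin{equation}\label{eq:mainW}
\E(W-|A|)^2\le\Var(U)+C|A|^2\Delta,\qquad\E(W-U)^2\asymp|A|^2\Delta .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
For regular classes, \eqref{eq:mainW} implies \eqref{eq:old}, with $K$ for $N_\partial$ and suitable constants. Indeed, $\Delta\le2\E D^2/n+\P(D\ge1/2)$ and $|A|^2\E D^2/n=\alpha\Var(U)$. Also $\E K^4\gtrsim\E\Lambda^4\gtrsim n^4\P(D\ge1/2)$, because $\Lambda\le4K+4Y_2$ and $\E e^{Y_2}\le2$ by \eqref{eq:exp}. The new bound is strictly stronger. If $\P(D\ge1/2)$ stays away from zero, the right-hand side of \eqref{eq:old} is of order at least $|A|$. In contrast, \eqref{eq:mainW} gives a vanishing relative error as soon as $\lambda|\Ah|\to\infty$ in probability, even if $|\Ah|/|A|\to0$.
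\end{remark}

\begin{proof}
Divide all estimators by $|A|$, and write $T$ for the rescaled $\hvo$. With $L=\mu/(M+1)$,
\[
U-1=\frac Sn,\qquad W-U=\frac Kn\,(L-1).
\]

\emph{Step 1: the distance from $W$ to $U$.} By Lemma~\ref{lem:markov}, $\E[L\mid R]=1-e^{-\mu}$. Put $\psi=\E[(L-1)^2\mid R]$. The inequality
\[
\frac1{(M+1)^2}\le\frac1{(M+1)(M+2)}+\frac3{(M+1)(M+2)(M+3)}
\]
gives $\E[L^2\mid R]\le1+3/\mu$, and so $\psi\le3/\mu+2e^{-\mu}\le4/\mu$. If $\mu\le2$, then $|L-1|\le1$. Hence $\psi\le6/(1+\mu)$ in all cases. Conversely,
\[
\E[(L-1)(M+1-\mu)\mid R]=\mu e^{-\mu}-1\le-\tfrac12,\qquad\E[(M+1-\mu)^2\mid R]=1+\mu,
\]
so $\psi\ge1/(4(1+\mu))$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:mom}(iii) now gives $\E(W-U)^2\asymp\Delta$.

\emph{Step 2: the cross terms.} Let $\Theta$ be $U$ or $T$. It is non-negative and a function of $R$, so
\[
\E[(\Theta-1)(W-U)]=\E[(1-\Theta)Ke^{-\mu}]/n\le\E[Ke^{-\mu}]/n .
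\]
If $\mu\ge n/2$, then $Ke^{-\mu}/n\lesssim K^2/n^3$. Otherwise $\Lambda>n/2$ and $Ke^{-\mu}/n\le2K\Lambda/(n^2(1+\mu))$. By Lemma~\ref{lem:mom}(iii),
\begin{equation}\label{eq:cross}
\E[(\Theta-1)(W-U)]\le C\Delta .
\end{equation}
The case $\Theta=U$ completes the proof of \eqref{eq:mainW}.

\emph{Step 3: $N$ is almost independent of $R$.} Put $\pi_j=\P(N=j)$ and $p_j=\P(N=j\mid R)$. We claim that
\begin{equation}\label{eq:hell}
h^2:=\sum_{j\ge0}\big(\sqrt{p_j}-\sqrt{\pi_j}\big)^2\lesssim G .
\end{equation}
Since $h^2\le2$, we may assume $G\le1/2$. Then $K\le n/2$ and $\mu\ge n/2$. Let $f(j)=\sqrt{p_j/\pi_j}$. As $\sum\pi_jf(j)^2=1$, we have $h^2=2(1-\sum\pi_jf(j))\le2\Var_\pi(f)$. By Lemma~\ref{lem:markov}, $f$ vanishes below $K$, $\pi_{K-1}f(K)^2=Ke^{-\mu}/n$ if $K\ge1$, and
\[
f(j+1)^2=\frac{(j+1)\mu}{(j+1-K)n}\,f(j)^2,\qquad j\ge K.
\]
The factor on the right is exactly the value of $W$ on $\{N=j\}$. The Poincar\'e inequality for the Poisson law \cite[Theorem 18.7]{LP} states that $\Var_\pi(f)\le n\sum_j\pi_j(f(j+1)-f(j))^2$. Therefore
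\[
\frac{h^2}2\le n\E\big[(\sqrt W-1)^2\mid R\big]+Ke^{-\mu}
\le\frac{2S^2}n+\frac{12K^2}{n(1+\mu)}+Ke^{-n/2}\lesssim G,
\]
where we used $|\sqrt W-1|\le|W-1|$ and Step 1.

\emph{Step 4: the effect of conditioning on $N$.} Put $Z=U-T$. Then $\E[Z\mid\Gc]=0$, and by Jensen's inequality
\begin{equation}\label{eq:four}
\|Z\|_4^2+\|T-1\|_4^2\le5\|U-1\|_4^2\le5\|G\|_2/n .
\end{equation}
For a bounded random variable $p\ge0$ write $\bar p=\E[p\mid\Gc]$. Factor $p-\bar p$ as $(\sqrt p-\sqrt{\bar p})(\sqrt p+\sqrt{\bar p})$. The conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E[Zp\mid\Gc]^2=\E[Z(p-\bar p)\mid\Gc]^2\le4\bar p\,\E\big[Z^2(\sqrt p-\sqrt{\bar p})^2\mid\Gc\big].
\end{equation}
Since $Z$ is a function of $R$, we have $\E[Z\mid\Gc,N]=\E[Zp_j\mid\Gc]/\bar p_j$ on $\{N=j\}$. By convexity, $\sum_j(\sqrt{\bar p_j}-\sqrt{\pi_j})^2\le\E[h^2\mid\Gc]$. Hence, with $0/0=0$,
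\begin{align*}
\E\big(\E[Z\mid\Gc,N]^2\big)
&=\sum_j\E\frac{\E[Zp_j\mid\Gc]^2}{\bar p_j}
\le4\,\E\Big[Z^2\sum_j\big(\sqrt{p_j}-\sqrt{\bar p_j}\big)^2\Big]\\
&\le8\,\E\big[Z^2\big(h^2+\E[h^2\mid\Gc]\big)\big]
\le16\|Z\|_4^2\,\|h^2\|_2\lesssim\frac{\E G^2}n\lesssim\Delta,
\end{align*}
by \eqref{eq:hell}, \eqref{eq:four} and Lemma~\ref{lem:mom}(ii).

\emph{Step 5: conclusion.} We have $\hv-T=\E[Z\mid\Gc,N]+\E[W-U\mid\Gc,N]$, so Steps 1 and 4 give $\E(\hv-T)^2\lesssim\Delta$. Since $T$ is $\Gc$-measurable and $\E[Z\mid\Gc]=0$,
\[
\E(\hv-1)^2=\Var(T)+\E(\hv-T)^2+2\E[(T-1)(W-U)].
\]
An application of \eqref{eq:cross} finishes the proof.
\end{proof}

\subsection{The remainder and its optimality}

The use of \eqref{eq:old} is reduced in \cite[Section 4.2]{Bal} to a variance bound and a deviation inequality for the missing volume. The next result shows that its expectation is enough.

\begin{corollary}\label{cor:main}
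In either scheme,
\begin{equation}\label{eq:first}
\E D^2\le2\bar\delta^{\,2},\qquad\P(D>3/4)\le2^{1-\lambda/(2\lambda_0)} .
\end{equation}
Consequently \eqref{eq:intro} holds for $n\ge1$, and its last term can be dropped if $\lambda\ge6\lambda_0\log_2n$. In the extreme point scheme, if $n\ge2$, $q=\lceil3\log_2n\rceil$ and $\delta(\lambda/q)\le1/4$, then also
\begin{equation}\label{eq:mult}
\E(\hv-|A|)^2\le\E(W-|A|)^2\le\big(1+C\delta(\lambda/q)\big)\frac{\E|A\setminus\Ah|}{\lambda}.
\end{equation}
\end{corollary}

\begin{proof}
For an interval $I\subseteq[0,1]$ let $D_I$ be the fraction of $A$ missed by the hull of the points with marks in $I$. It decreases as $I$ grows and has mean $\delta(\lambda|I|)$. Disjoint intervals give independent variables. In both schemes $D\le\int_0^1D_{[0,u)}\,du$. Hence
\[
\E D^2\le2\iint_{u<v}\E\big[D_{[0,u)}D_{[u,v)}\big]\,du\,dv\le2\bar\delta^{\,2}.
\]
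If $D>3/4$, then $D_{[0,1/2)}>1/2$. So $D_I>1/2$ for each of $\lfloor\lambda/(2\lambda_0)\rfloor$ fixed disjoint subintervals of $[0,1/2)$ of length $\lambda_0/\lambda$. Each of these independent events has probability at most $1/2$ by Markov's inequality. This proves \eqref{eq:first}. Now \eqref{eq:intro} follows from $\Delta\le4\E D^2/n+\P(D>3/4)$. Lemma~\ref{lem:mom}(i) for the record scheme gives $\bar\delta\ge1/(2n)$, so the first remainder term absorbs $n^{-3}$.

In the extreme point scheme put $s=2\delta(\lambda/q)\le1/2$. Splitting $[0,1]$ into $q$ equal intervals gives $\P(D>s)\le2^{-q}\le n^{-3}$ in the same way. Thus $\Delta\le2s\delta(\lambda)/n+n^{-3}$. Since $s\ge\delta(\lambda)\ge1/(2n)$, the second inequality in \eqref{eq:mult} follows from \eqref{eq:mainW}. The first is Jensen's inequality.
\end{proof}

To state the lower bounds, fix $n$ and sample each $A$ of positive volume with intensity $\lambda=n/|A|$. An estimator $\tv$ may depend on $n$ and on the class. Its relative excess risk is
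\[
\mathcal R(\tv,A)=\frac{\E(\tv-|A|)^2-\Var(\hvo)}{|A|^2}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $C_0n^{-1/2}\le\eps\le1/8$, there is an intersection stable class in which every estimator $\tv$ satisfies $\mathcal R(\tv,A)\ge\eps^2/(8n)$ for some $A$ with $\bar\delta\le2\eps$ and $\lambda/\lambda_0\ge n/3$.
\item[(ii)] If $1\le s\le n/100$, there is an intersection stable class in which every estimator $\tv$ satisfies $\mathcal R(\tv,A)\ge4^{-s}/20$ for some $A$ with $\lambda/\lambda_0\ge s$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Thus both remainder terms in \eqref{eq:intro} are optimal, up to $C$ and the constant in the exponent.

\begin{remark}
This optimality is a worst-case statement over classes. In special classes, such as that of Remark~\ref{rem:cells} with large $\lambda a$, the oracle variance can be smaller than our remainder. We also make no claim that the conditional expectation in \eqref{eq:est} is easy to compute for every class.
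\end{remark}

\subsection{The uniform model}\label{sec:unif}

In the uniform model the sample consists of a fixed number $n\ge1$ of independent uniform points of $A$. This is the PPP model conditioned on $N=n$, so $\hv$ is still defined. We denote expectation in this model by $\E_n$. The next theorem, proved in the Appendix, is two-sided.

\begin{theorem}\label{thm:unif}
Let $\lambda=n/|A|$. In either scheme,
\[
\big|\E_n(\hv-|A|)^2-\Var(\hvo)\big|\le C|A|^2\Big(\frac{\E D^2}{n}+n^3\,\P(D>3/4)\Big),
\]
where $\Var$, $\E$ and $\P$ refer to the PPP model. By \eqref{eq:first}, the right-hand side is at most a constant times $|A|^2(\bar\delta^{\,2}/n+n^32^{-\lambda/(2\lambda_0)})$.
\end{theorem}

We turn to exact unbiasedness. Equip $\Ab$ with the $\sigma$-algebra generated by the sets $[B]=\{B'\in\Ab:B'\subseteq B\}$, $B\in\Ab$. Let $\nu_n$ be the image of Lebesgue measure on $\Eb^n$ under the hull map, so that $\nu_n([B])=|B|^n$. The estimator below generalises the ratio of Stirling numbers known from the occupancy problem \cite{Har}.

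\begin{proposition}\label{prop:umvu}
In the uniform model an unbiased estimator of the volume exists if and only if $\nu_{n+1}\ll\nu_n$. In that case $(d\nu_{n+1}/d\nu_n)(\Ah)$ is UMVU. The condition holds if $\Ab$ has VC dimension at most $n$. For convex sets in dimension $d\ge2$ it fails for every $n$.
\end{proposition}

\begin{proof}
The $\sigma$-algebra $\Gc$ is sufficient. Conditioning an unbiased estimator on it gives an unbiased estimator $g(\Ah)$ with no larger variance. Unbiasedness of $g(\Ah)$ means that $\int_{[B]}g\,d\nu_n=|B|^{n+1}=\nu_{n+1}([B])$ for all $B\in\Ab$; for null sets this is automatic. The sets $[B]$ form a generating $\pi$-system that contains $\Ab$. So unbiasedness is equivalent to $g\,d\nu_n=d\nu_{n+1}$, which determines $g$. This proves the first two claims.

A set $F$ with $\ex F=F$ is shattered by the hulls of its subsets. So if the VC dimension is at most $n$, any $n+1$ points have the same hull as some $n$ of them, and $\nu_{n+1}\le(n+1)|\Eb|\,\nu_n$. For convex sets the $\sigma$-algebra is the Borel one, by the proof of \cite[Proposition 3.5]{BR}. The polytopes with at most $n$ vertices carry $\nu_n$. For $d\ge2$ they do not carry $\nu_{n+1}$, since $n+1$ points are in convex position with positive probability.
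\end{proof}

\section{Classes of sets}\label{sec:classes}

\subsection{$r$-convex sets}

Let $\Ab$ consist of the subsets of $\Eb$ whose complement in $\R^d$ is a union of open balls of radius $r$. If $\Eb$ contains a ball of radius $2r$, this class is not regular. The extreme points of a dense sample from that ball lie near its boundary, so their hull has a hole. We therefore use the record scheme. The rate in the next result was reached in \cite{APR}, for the absolute error, by sample splitting. Here the oracle variance itself is attained.

\begin{corollary}
Let $d\ge2$, and let $A\in\Ab$ be the closure of its non-empty interior. Suppose that for some $r'>r$ every point of $\partial A$ is touched by an open ball of radius $r'$ inside $A$ and by one outside $A$. Then, as $\lambda\to\infty$ and with constants depending on $A$ and $r$,
\[
\Var(\hvo)\asymp\lambda^{-\frac{d+3}{d+1}},\qquad
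\E(\hv-|A|)^2\le\big(1+O(\lambda^{-\frac2{d+1}})\big)\Var(\hvo).
\]
The risk bound also holds in the uniform model with $n=\lambda|A|$.
\end{corollary}

\begin{proof}
By \cite[Lemma 1]{APR}, the $r$-convex hull of $j$ uniform points misses an expected volume $O(j^{-2/(d+1)})$. Hence $\delta(t)=O(t^{-2/(d+1)})$, $\bar\delta=O(\lambda^{-2/(d+1)})$ and $\lambda_0<\infty$. By \eqref{eq:intro}, \eqref{eq:harm} and Theorem~\ref{thm:unif}, it remains to bound the variance from below.

Put $b=\lambda^{-2/(d+1)}$. For $y\in\partial A$ with outer unit normal $v$, let $P_y$ be the part of $A$ in the open ball with centre $y+(r-b)v$ and radius $r$. Then $A\setminus P_y\in\Ab$. The piece $P_y$ contains a lens of the inner ball of volume of order $b^{(d+1)/2}=1/\lambda$. If $y+x\in P_y$, then $|x|^2\le2rb+2(r-b)\langle x,v\rangle$, while the outer ball gives $2r'\langle x,v\rangle\le|x|^2$. So $|x|=O(\sqrt b)$ and $|\langle x,v\rangle|=O(b)$, and therefore $s_y:=\lambda|P_y|\asymp1$.

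The projection of $\partial A$ onto a hyperplane contains a $(d-1)$-dimensional ball. We can thus choose of order $b^{-(d-1)/2}$ points $y$ with disjoint pieces. The variables $Z_y=e^{s_y}\Ind\{\text{no sample point in }P_y\}-1$ are independent and centred, with variances $e^{s_y}-1$. Unbiasedness and \eqref{eq:lik} give $\E[\hvo Z_y]=-s_y/\lambda$. By Bessel's inequality,
\[
\Var(\hvo)\ge\lambda^{-2}\sum_y\frac{s_y^2}{e^{s_y}-1}\gtrsim\lambda^{-2+\frac{d-1}{d+1}}.\qedhere
\]
\end{proof}

\subsection{Convex sets in high dimensions}

For convex sets we use the extreme point scheme. Here $K$ and $V$ are $\Gc$-measurable, so $\hv=W$ and $\hvo=U$ are the estimators of \cite{BR}. Thus \eqref{eq:mainW} gives the exact order of their distance, uniformly in $d$.

\begin{corollary}
For every convex body $A\subseteq\R^d$ and $n\ge Cd^22^d$, we have $\E(\hv/|A|-1)^2\le C2^d/n$.
\end{corollary}

\begin{remark}
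This covers a range in which \eqref{eq:old} gives no consistency. Let $A$ be the unit ball. A point $x$ lies in $\Ah$ only if the cap $\{z\in A:\langle z-x,x\rangle\ge0\}$ contains a sample point, and this cap has relative volume at most $(1-|x|^2)^{d/2}$. Hence $\E|\Ah|/|A|\le(24/25)^{d/2}+n5^{-d}$, which tends to zero for $n\le4^d$.
\end{remark}

\begin{proof}
Put the centroid of $A$ at the origin. For $x\in A/2$, the body $x+A/2$ lies in $A$ and has centroid $x$. By Gr\"unbaum's inequality \cite{Gru}, a half-space containing the centroid of a convex body contains at least the fraction $1/e$ of it. So every half-space containing $x$ has probability at least $\eps=2^{-d}/e$. By the $\eps$-net bound \cite{BEHW}, $j\ge8/\eps$ independent points miss some half-space of probability at least $\eps$ with probability at most $2(2j)^{d+1}2^{-\eps j/2}$. Take $j=\lceil n/2\rceil$ and use $\P(N<n/2)\le e^{-n/8}$. It follows that $\Ah\supseteq A/2$, and hence $\mu\ge n2^{-d}$, outside an event of probability at most $3\exp(-cn2^{-d})$. Thus $\Delta\lesssim2^d/n$, and \eqref{eq:mainW} applies with $\Var(U)\le|A|^2/n$.
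\end{proof}

\subsection{Finite VC dimension and polytopes with fixed normals}

\begin{corollary}\label{cor:vc}
Let $\Ab$ have VC dimension at most $k$, and let $n\ge4k$. In the record scheme,
\[
\E(\hv-|A|)^2\le\frac{2k}{\lambda^2}\Big(1+C\,\frac kn\log^2\frac nk\Big)+C|A|^22^{-n/(8k)}.
\]
If $\Ab$ is regular, then in the extreme point scheme
\[
\E(\hv-|A|)^2\le\E(W-|A|)^2\le\frac k{\lambda^2}\Big(1+C\,\frac kn\Big).
\]
\end{corollary}

\begin{proof}
The extreme points of a sample are shattered, so there are at most $k$ of them. By the Mecke formula their expected number at intensity $t$ is $t|A|\delta(t)$. Thus $\delta(t)\le k/(t|A|)$. This gives $\bar\delta\le(k/n)(1+\log(n/k))$, $\lambda_0\le4k/|A|$ and, by \eqref{eq:harm}, $\Var(\hvo)\le2k/\lambda^2$. The first claim follows from \eqref{eq:intro}.

In the extreme point scheme $K\le k$, so $\Var(U)\le k/\lambda^2$. Identity \eqref{eq:exp} with $e^a=1/2$ gives $\E e^{\Lambda/2}\le2^k$. Hence $\P(D>3/4)\le2^ke^{-3n/8}\le e^{-n/5}$ and $\E[1/(1+\mu)]\lesssim1/n$. Lemma~\ref{lem:mom}(iii) yields $\Delta\lesssim k^2/n^3$, and \eqref{eq:mainW} applies.
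\end{proof}

Consider the sets $\Eb\cap\{x:\langle x,u_i\rangle\le b_i,\ 1\le i\le k\}$ with fixed normals $u_1,\dots,u_k$. A point of a finite set is extreme exactly when it is the only maximiser of one of the $k$ linear functionals. So this class is regular and has VC dimension at most $k$. Corollary~\ref{cor:vc} therefore removes the logarithm from the bound of order $k\log(\lambda/k)/\lambda^2$ in \cite[Theorem 5.6]{Bal}, and gives leading constant one.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Take two disjoint cubes $Q_0,Q_1\subseteq\Eb$ of equal volume, and use this volume as the unit. Let $\Ab$ consist of $\varnothing$, $\Eb$ and the sets $A=Q_0\cup F$ with $F\subseteq Q_1$ compact. Consider those $A$ with $p=|F|/|A|\in[\eps/2,\eps]$. Then $|A|=\vartheta(p):=1/(1-p)$ and $\delta(t)=p+(1-p)e^{-t|A|}$. Thus $\bar\delta\le p+1/n\le2\eps$ and $\lambda_0|A|\le\log8<3$. By \eqref{eq:harm}, $\Var(\hvo)\le|A|^2(p/n+1/n^2)$. We may assume that $\tv$ takes values in $[1,2]$.

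Cut $Q_1$ into $J$ congruent parallel slabs. In each slab keep a subslab of relative width $p/(1-p)$, shifted cyclically by an independent uniform amount, and let $F$ be their union. Points falling in different slabs are then independent and uniform in these slabs. So the mixture over $F$ is within total variation distance $n^2/J$ of the law $\mathbb Q_p$ of two independent homogeneous PPPs on $Q_0$ and $Q_1$, with mean counts $n(1-p)$ and $np$. Let $\ell(p)$ be the mean of $(\tv/\vartheta(p)-1)^2$ under $\mathbb Q_p$. Letting $J\to\infty$, we find that the supremum over the sets considered satisfies
\begin{equation}\label{eq:red}
\sup_A\mathcal R(\tv,A)\ge\ell(p)-p/n-1/n^2,\qquad p\in[\eps/2,\eps].
\end{equation}

We now use the weighted van Trees argument of \cite{GL}. Let $f_p$ be the density of $\mathbb Q_p$ with respect to $\mathbb Q_\eps$. The Fisher information is $I(p)=n/b(p)$, where $b(p)=p(1-p)$. Let $g$ be the probability density on $[\eps/2,\eps]$ proportional to $(p-\eps/2)^2(\eps-p)^2$, so that $\int g'^2/g\lesssim\eps^{-2}$. Integration by parts in $p$ gives
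\[
\iint(\tv-\vartheta)\,\partial_p(bgf_p)\,dp\,d\mathbb Q_\eps=\int\vartheta'bg\,dp=\int\frac p{1-p}\,g\,dp=:a .
\]
The score has mean zero, so the Cauchy--Schwarz inequality yields
\[
a^2\le\int\ell g\,dp\int\vartheta^2\Big(b^2I+\Big(\frac{(bg)'}g\Big)^2\Big)g\,dp\le(na+C)\int\ell g\,dp .
\]
Hence $\int\ell g\,dp\ge a/n-C/n^2$. Also $a\ge\int pg\,dp+\eps^2/4$. Averaging \eqref{eq:red} against $g$ gives the lower bound $\eps^2/(4n)-(C+1)/n^2$. This exceeds $\eps^2/(8n)$ if $C_0$ is large enough.

(ii) Put $\gamma=(s\log4)/n<0.014$. Take $2J$ disjoint cubes of equal volume, called cells. Let $F$ range over the union $F^*$ of all cells and the unions of exactly $J$ cells. To each $F$ attach a further cube $Q_F$ such that $A_F=F\cup Q_F$ satisfies $|Q_F|=\gamma|A_F|$. Choose all cubes disjoint and small enough to fit into $\Eb$. The class formed by $\varnothing$, $\Eb$, the sets $A_F$ and all unions of cells is intersection stable.

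For $A=A_F$, one point in $Q_F$ forces $\Ah=A$. So $\delta(t)\le e^{-\gamma t|A|}$, which gives $\lambda/\lambda_0\ge s$. By \eqref{eq:harm},
\[
\Var(\hvo)/|A|^2\le\gamma/(4^s-1)\le4^{-s}/50 .
\]
With probability $4^{-s}$ the cube $Q_F$ is empty, and the data are then a homogeneous PPP on $F$ with mean count $n(1-\gamma)$. Compare this process for $F=F^*$ with its mixture over a uniformly chosen union of $J$ cells. Given the number of points, and given that they lie in distinct cells, the two laws coincide by symmetry. Their total variation distance is therefore at most $n^2/J$.

The volumes in the two cases are $2v$ and $v$ for some $v>0$. We may assume $\tv\in[v,2v]$, so that the relative squared errors are at most one. Since $\frac12\big((x-1)^2+(x/2-1)^2\big)\ge1/10$ for all $x$, some $A_F$ has relative risk at least $4^{-s}(1/10-n^2/J)$. The choice $J\ge100n^2$ completes the proof.\qed

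\subsection{Proof of Theorem~\ref{thm:unif}}

We keep the normalisation and notation of the proof of Theorem~\ref{thm:main}. Given $N=n$, the law of $R$ has density $\rho=p_n/\pi_n$ with respect to its unconditional law. On $\{N=n\}$, the difference $W-U$ equals
\[
Y=\frac{K(S-1)}{n(n-K+1)} .
\]
We set $Y=0$ if $K>n$. Put $G_*=G+n^{4/3}\Ind\{D>3/4\}$. We claim that
\begin{equation}\label{eq:local}
|\rho-1|\lesssim G_*,\qquad(1+\rho)|Y|\lesssim G_*^{3/2}/\sqrt n .
\end{equation}

We always have $\rho\le1/\pi_n\lesssim\sqrt n$ and $|Y|\le n+1$, which settles the case $D>3/4$. Now let $D\le3/4$. Then $\mu\ge n/4$, and $\rho\lesssim1$ because Poisson probabilities with mean $\mu$ are $O(\mu^{-1/2})$. If $K>7n/8$, then $S>n/8$ and $G>n/64$, so \eqref{eq:local} holds. Otherwise $m=n-K\ge n/8$, and
\[
|Y|\lesssim K(|S|+1)/n^2\lesssim G^{3/2}/\sqrt n .
\]
Moreover, Stirling's formula gives
\[
\log\rho=\frac12\log\frac nm-\Big(m\log\frac m\mu-m+\mu\Big)+O\Big(\frac1n\Big).
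\]
The bracket lies between $0$ and $(m-\mu)^2/\mu=S^2/\mu$, and $0\le\log(n/m)\le8K/n$. So $|\log\rho|\lesssim G$. As $\rho\lesssim1$, this proves \eqref{eq:local}.

On $\{N=n\}$ we have $\hv=T+\E[\rho(Z+Y)\mid\Gc]/\bar\rho$. Using $\E[(T-1)Z]=0$, we obtain
\begin{align*}
\E_n(\hv-1)^2-\Var(T)={}&\E\big[(\rho-1)(T-1)(T-1+2Z)\big]+2\E[\rho(T-1)Y]\\
&+\E\big[\E[\rho(Z+Y)\mid\Gc]^2/\bar\rho\big].
\end{align*}
By H\"older's inequality, \eqref{eq:four} and \eqref{eq:local}, the first term is $O(\E G_*^2/n)$. So is the second, whose absolute value is at most $2\|T-1\|_4\|\rho Y\|_{4/3}$. The third is non-negative. By \eqref{eq:cs} and the Cauchy--Schwarz inequality it is at most
\[
8\E\big[Z^2|\rho-\bar\rho|\big]+2\E[\rho Y^2]\lesssim(\E G_*^2+\E G_*^3)/n .
\]
Finally, Lemma~\ref{lem:mom}(ii) and $D\le1$ give $\E G_*^2+\E G_*^3\lesssim\E D^2+n^4\P(D>3/4)$.\qed

\end{document}
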